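# Nearly Minimax Switching Portfolios at a Daily Cost Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching regime holds one of $N$ assets at a time and changes it $l$ times in $T$ days. Singer gave a portfolio algorithm whose regret to every regime is about $\frac32 l\ln(T/l)+l\ln N$. It uses $O(t)$ operations per asset on day $t$, and he asked whether constant time per asset is possible. Later methods come within a logarithmic additive term of the minimax regret, but their daily cost grows with $T$. We show that this growth is unnecessary. Without knowing $T$ or $l$, our main algorithm comes within $O(\ln(l+1)+\ln\ln T+\ln N)$ of the exact minimax regret, using $O(\ln^3N)$ amortized operations per asset per day. The first two terms cannot be avoided. A simpler algorithm uses $O(1)$ amortized operations per asset per day and improves Singer's bound for all $T$, $l$ and $N$.

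## 1 Introduction

A market of $N\ge2$ assets is a sequence of vectors $\mathbf x_t\in(0,\infty)^N$, where $x_t(i)$ is the factor by which the price of asset $i$ changes on day $t$. Each morning an investor chooses a probability vector $\mathbf w_t$, so one unit of wealth grows to $W_T=\prod_{t\le T}\mathbf w_t\cdot\mathbf x_t$. A *switching regime* $q=(q_1,\dots,q_T)$ holds asset $q_t$ on day $t$ and earns $S(q)=\prod_t x_t(q_t)$. The *regret* to $q$ is $\ln(S(q)/W_T)$.

The main theorem of Singer [11] bounds the regret to every regime with $l$ switches by
$$\tfrac32\,l\ln(T/l)+\tfrac12\ln T+(l+1)\ln(4N).\tag{1}$$
The best guarantee for an investor who knows $T$ and $l$ is $\ln\mathcal M(T,l)$, where
$$\mathcal M(T,l)=N\sum_{j\le l}\binom{T-1}{j}(N-1)^j$$
counts the regimes with at most $l$ switches.

An example shows why this value is hard to approach. Take two assets and one switch per thousand days. The minimax regret is about $7.9$ per switch, while (1) charges $12.4$. Fixed Share [4] attains the smaller figure if it is given the switching rate. If the given rate is twice too large, its bound grows by $0.3$ per switch, which is a factor exponential in $l$ in terms of wealth. The rate must therefore be learned ever more precisely.

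Vovk [15] and Volf and Willems [14] average over all rates. Their regret exceeds $\ln\mathcal M$ by $O(\ln T)$, at a cost of order $t$ per asset on day $t$. Monteleoni and Jaakkola [8] reduce the cost to order $\sqrt T$ by discretizing the rate, and de Rooij and van Erven [9] handle unknown $T$ at cost $O(\sqrt T\ln T)$. Koolen and de Rooij [7] analyze decreasing rates, which take constant time per asset but have leading term $l\ln T$. Their run-length model has leading term $l\ln(T/l)$, a further term of order $l\ln\ln(T/l)$, and Singer's running time. Dyadic methods [13] have logarithmic cost per round and lose a further logarithmic factor in regret. Recent work on dynamic portfolios [16] allows richer comparators and does not address the additive excess.

Every method we know with logarithmic excess over $\ln\mathcal M$ has a daily cost that grows with $T$. Our main result, Theorem 9, attains regret
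$$\ln\mathcal M(T,l)+O\big(\ln(l+1)+\ln\ln(3T)+\ln N\big)$$
with $O(TN\ln^3N)$ operations in total. For fixed $N$, the excess has optimal order and the running time is linear. The algorithm does not evaluate a Bayesian mixture. It finances an upper bound on the best weighted regime, which is cheaper, and it profits from rebalancing between switching rates. These two savings pay for all its approximations.

Section 2 gives the lower bounds. Section 3 answers Singer's question with a simple algorithm, and Section 4 presents the main one. Section 5 discusses transaction costs, and Section 6 concludes.

## 2 Switching regimes

Put $n=N-1$. For a positive vector $u$, let $|u|$ be its sum and $\|u\|$ its largest coordinate. The coordinatewise product is written $\circ$. Real arithmetic, comparisons and elementary functions have unit cost. *Amortized* cost $C$ means at most $CT$ operations in the first $T$ days, for every $T$. All constants in $O(\cdot)$ are absolute.

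The following lemma is the usual counting argument of Shtarkov [10].

**Lemma 1** *The minimax regret to regimes with at most $l$ switches is $\ln\mathcal M(T,l)$. If one algorithm guarantees $\ln\mathcal M(T,l)+\Delta(T,l)$ for all $T$ and $l$, then for $T\ge2$ and integers $0\le l_0\le T/3$,*
$$\max_{l\le l_0}\Delta(T,l)\ge\ln\frac{l_0+1}2,\qquad \max_{2\le t\le T}\Delta(t,1)\ge\ln\ln\frac{T+1}2 .$$

**Proof** Splitting the wealth equally among the regimes gives the upper bound. For the lower bounds, associate with $q$ the market in which $x_t(q_t)=1$ and all other entries equal $\xi$. Then $S(q)=1$, and an algorithm's wealths in these markets sum to $(1+n\xi)^T$. Let $\xi\to0$. Any regret guarantees $R(q)$ then satisfy $\sum_qe^{-R(q)}\le1$ over every prefix-free set of regimes of length at most $T$. This proves the first claim.

For $l\le T/3$, at least half of the regimes counted by $\mathcal M(T,l)$ have exactly $l$ switches. Hence $\sum_{l\le l_0}e^{-\Delta(T,l)}\le2$.

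Finally, consider the $Nn$ regimes of length $t$ whose only switch comes just before day $t$. For $t=2,\dots,T$ these form a prefix-free set. Since $\mathcal M(t,1)\le Nnt$, we get $\sum_{t=2}^Te^{-\Delta(t,1)}/t\le1$. ∎

## 3 Constant time per asset

The first algorithm is a run-length mixture, as in [11, 7]. We round its duration law on pairs of dyadic blocks, as is done in tree codes for particle simulation [1].

**Theorem 2** *There is an algorithm with amortized cost $O(N)$ whose regret to every regime with $l$ switches is at most*
$$\ln(4N)+l\ln n+l\min\Big\{\tfrac32\ln\tfrac Tl+\ln4,\ \ \ln\tfrac Tl+2\ln\ln\tfrac{eT}l+\ln32\Big\},$$
*where the last term is zero for $l=0$.*

**Proof** Let $p(d)=\max\{d^{-3/2}/4,\ 1/(32d(1+\ln d)^2)\}$. Then $\sum_{d\ge1}p(d)<0.72$, $p$ decreases, and $d^3p(d)$ increases.

Number the days from $0$. For $\tau<t$ put $\gamma_g=\lfloor t/2^g\rfloor-\lfloor\tau/2^g\rfloor$. Let $g$ be the largest level with $\gamma_g\ge200$, or $0$ if there is none, and set
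$$\tilde p(\tau,t)=p\big((\gamma_g-1)2^g+1\big).$$
Then $p(t-\tau)\le\tilde p(\tau,t)\le(201/199)^3p(t-\tau)$, so $\sum_t\tilde p(\tau,t)\le3/4$.

Start with equal amounts in all assets. Of the shares bought just before day $\tau$, sell the fraction $\tilde p(\tau,t)$ just before day $t$. Divide the proceeds equally among the other assets. This is a mixture of regimes. A regime whose completed holding periods are $d_1,\dots,d_l$ has weight at least $\frac1{4N}\prod_j(p(d_j)/n)$. Jensen's inequality and $\sum_jd_j\le T$ give the bound.

For each asset, store the number of shares bought in each completed dyadic block. Whether a pair $(\tau,t)$ has level $g$, and if so the value of $\tilde p$, depends only on the two blocks of length $2^g$ containing $\tau$ and $t$. These are fewer than $400$ blocks apart. When a block begins, compute the daily sales due to these earlier blocks, and add the daily sales already computed for its parent. A block starting on day $0$ contributes nothing, and at most $2T$ other blocks begin within $T$ days. ∎

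This bound is smaller than (1) for all $T\ge2$. Its excess over $\ln\mathcal M$ is still at least linear in $l$, and we now remove that.

## 4 Learning the switching rate

The algorithm divides a notional capital among *accounts* and plays the normalized sum of their holdings. Money may be moved between accounts overnight, or written off. Thus $W_T$ is at least the total notional money divided by the initial capital.

For $\theta\le0$ put $Z(\theta)=1+ne^\theta$, and let $\alpha(\theta)=ne^\theta/Z(\theta)$ be the corresponding switching rate. Write $[V]_\sigma(j)=\max\{V(j),\sigma\|V\|\}$. On a day with price relatives $\mathbf x$, a *$(\sigma,\zeta)$-step* replaces a vector $u$ by
$$u'=[V]_\sigma/\zeta,\qquad\text{where }V=\mathbf x\circ u .$$
Let $G^\theta$ start at $\mathbf 1/N$ and take an $(e^\theta,Z(\theta))$-step every day. This is the Viterbi recursion, which maximizes over paths. After $T$ days,
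$$\|G^\theta\|\ge S(q)\,e^{\theta l}/\big(NZ(\theta)^T\big)\tag{2}$$
for every regime $q$ with $l$ switches. Our aim is to keep the wealth close to $\|G^\theta\|$ for all $\theta$ at once.

An account with vector $u$ and money $M$ holds the portfolio $u/|u|$. Its *funding ratio* is $c=M/|u|$, and a step multiplies $c$ by $|V|/|u'|$. The first lemma shows that close competition among assets saves money.

**Lemma 3** *Let $\rho\le1$, $\sigma\ge\rho$ and $a=\rho/(1+n\rho)$, so that $a\le1/N$. Let the leader $j^*$ be a largest coordinate of $V$, and put*
$$s=\sum_{j\ne j^*}\min\Big\{1,\frac{V(j)}{\rho\|V\|}\Big\}.$$
*Then at most $1+s$ coordinates of $V$ exceed $\sigma\|V\|$, and*
$$\frac{|[V]_\sigma|}{1+n\rho}\le\big(1-as+Na(\sigma/\rho-1)\big)|V|.$$

**Proof** The count is immediate. Also $|[V]_\rho|=|V|+\rho\|V\|(n-s)\le(1+n\rho-\rho s)|V|$. Replacing $\rho$ by $\sigma$ adds at most $N(\sigma-\rho)|V|$. ∎

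### Cells

Let $D=\lceil\log_2(10N)\rceil$ and $\delta=2^{-D}$. For $k\ge0$, *band $k$* is the interval $[-k-1,-k]$. We divide it into $2^D$ *cells* of width $\delta$.

Each cell $J=[\theta_-,\theta_-+\delta]$ has a *learner*. It keeps a vector $u$, a marked asset $f$ (initially arbitrary), and counts of the bits it has recorded. If there are $m_1$ ones among $m$ bits, it chooses $\hat\theta\in J$ so that $\alpha(\hat\theta)$ is the Laplace estimate $(m_1+1)/(m+2)$, clipped to $\alpha(J)$.

Apply the notation of Lemma 3 with $\rho=e^{\theta_-}$. Call the day *clean* if $s<1/2$, or equivalently if $|V|<(1+\rho/2)\|V\|$.

- On a clean day, record the bit $1$ if $j^*\ne f$ and $0$ otherwise. Update $\hat\theta$, set $f=j^*$, and take an $(e^{\hat\theta},Z(\hat\theta))$-step.
- On any other day, take a $(\rho e^{2\delta},Z(\theta_-))$-step.

For $\theta\in J$ define
$$\phi_1=\frac{\alpha(\theta)}{\alpha(\hat\theta)},\qquad\phi_0=\frac{1-\alpha(\theta)}{1-\alpha(\hat\theta)}.$$
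Both numbers and their ratio lie in $[e^{-\delta},e^\delta]$. Let $\phi$ be the vector with entry $\phi_0$ at $f$ and $\phi_1$ elsewhere. Let $F(\theta)$ be the product of $\phi_b$ over the recorded bits $b$, each factor taken just before its bit was recorded.

**Lemma 4** *The learner preserves the condition*
$$G^\theta\le F(\theta)\,\phi\circ u\qquad(\theta\in J),\tag{3}$$
*and each of its steps satisfies $|u'|\le(1-as/2)|V|$. After at most $T$ recorded bits, $F(\theta)=O(1+\alpha(\theta)T)$.*

**Proof** On a clean day, every $j\ne j^*$ has $\phi(j)V(j)\le e^\theta\phi(j^*)\|V\|$. So $[\phi\circ V]_{e^\theta}/Z(\theta)$ equals $\phi(j^*)\|V\|/Z(\theta)$ times the vector with entry $1$ at $j^*$ and $e^\theta$ elsewhere. This is $\phi(j^*)\,\phi^{\rm new}\circ u'$, which gives (3). Moreover $|u'|=\|V\|=|V|/(1+\rho s)\le(1-as)|V|$.

On any other day, $[\phi\circ V]_{e^\theta}\le\phi\circ[V]_{\rho e^{2\delta}}$, which gives (3). The bound on $|u'|$ follows from Lemma 3, because $N(e^{2\delta}-1)\le1/4\le s/2$.

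To bound $F$ we use the be-the-leader induction [5]. Let $\hat\alpha_i$ be the clipped estimate before bit $b_i$, and put $p_\alpha(1)=\alpha$, $p_\alpha(0)=1-\alpha$. The estimate $\hat\alpha_i$ maximizes $\alpha(1-\alpha)\prod_{i'<i}p_\alpha(b_{i'})$ over $\alpha(J)$. Hence
$$\alpha(1-\alpha)\prod_ip_\alpha(b_i)\le\hat\alpha_1(1-\hat\alpha_1)\prod_ip_{\hat\alpha_{i+1}}(b_i)\qquad(\alpha\in\alpha(J)),$$
and so $F(\theta)\le e^\delta\prod_ip_{\hat\alpha_{i+1}}(b_i)/p_{\hat\alpha_i}(b_i)$.

Each factor is at most its unclipped counterpart. The first $m$ unclipped factors multiply to $2(m_1+1)(m-m_1+1)/(m+2)\le2(m_1+1)$. Let $\alpha_+=\max\alpha(J)$, and stop at the last bit just before or just after which the unclipped estimate is below $\alpha_+$. All later clipped factors equal $1$. If there is no such bit, all factors equal $1$. Otherwise $m_1\le\alpha_+(T+2)$ at that bit. Finally $\alpha_+\le e^\delta\alpha(\theta)$. ∎

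A learner may be paused, which freezes $F$ and $\phi$. Say that $u$ *covers* $J$ if $G^\theta\le F(\theta)\min\{\phi_0,\phi_1\}\,u$ for all $\theta\in J$. We use four immediate facts.

- Initially $(2/N)\mathbf 1$ covers every cell.
- Twice a learner's vector covers its cell.
- A learner can resume from any covering vector.
- Covering survives increasing $u$. It also survives any step with $\sigma\ge e^\theta$ and $\zeta\le Z(\theta)$ throughout $J$.

Both a covering vector and a learner's vector satisfy
$$\|G^\theta\|\le2F(\theta)|u|.\tag{4}$$

Fix a large absolute constant $C_0$. Band $k$ is *fast* if $k<C_0\ln N$, and *slow* otherwise.

### Fast bands

Running every learner in a band would cost $O(N^2)$ per day. By Lemma 3, a vector with many large coordinates saves money quickly. We use the savings to let expensive cells share a vector.

**Lemma 5** *Suppose the assets are sorted each day by price relative. With initial capital $N^{O(1)}$ and amortized cost $O(N\ln^2N)$, one can give every cell of a band, every morning, an account that satisfies (4) and has funding ratio at least $1/2$.*

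**Proof** Build a complete binary tree on the cells. Each cell is the *client* of exactly one node, either itself or an ancestor. A node with clients is *active* and has an account. An active leaf runs its learner. An active internal node with interval $[\theta_-,\theta_+]$ takes $(e^{\theta_+},Z(\theta_-))$-steps, and its vector covers its clients. Initially only the root is active, with vector $(2/N)\mathbf 1$ and ratio $12^D$.

After each day's steps, apply the first rule below from the top of the tree down, and then the second from the bottom up. Here $h$ is the height of the node.

- *Down.* An internal node with $c<12^h/2$ passes its clients to the appropriate children. Each receiving child gets a copy of $u$ and half of the money.
- *Up.* A non-root node with $c\ge24\cdot12^h$ passes its clients, its money and the vector $2u$ to its parent.

The giver becomes inactive. An active receiver adds the new vector and money to its own. A leaf receives only when it is inactive.

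*Funding.* Let $a$ be the value of $\rho/(1+n\rho)$ at the bottom of the band. At every node the corresponding value lies between $a$ and $\min\{ea,1/N\}$. By Lemmas 3 and 4, a step divides $c$ by at most $3$ and changes $\ln c$ by at least
$$as/2-2^ha.\tag{5}$$
A leaf's ratio never falls. By induction, every delivery to height $h$ has ratio at least $12^h$, so deliveries never lower $\min\{c,12^h\}$. Every morning $c\ge12^h/2$, and $c<24\cdot12^h$ except at the root.

*Number of moves.* By (5), at least $\ln2/(2^ha)$ days pass between a node's activation and its next Down move. There are therefore $O(TNaD)$ Down moves. The sum of the depths of the active nodes starts at $0$. A Down move raises it by at most $2D$, and an Up move lowers it by at least $1$. So there are $O(TNaD^2)$ moves in all. Each costs $O(N)=O(1/a)$.

*Cost of steps.* Store a vector as one common value and a list of larger entries. To take a step, update the list. Then scan the unlisted assets in sorted order to find the leader and the entries above the new common value. The sum $|V|$ is obtained from $|\mathbf x|$ and the list. The cost is $O(1)$ plus a constant times the lengths of the old and new lists. The new list has at most $1+s$ entries. Lists created by moves are charged to the moves. The combined portfolio is assembled from the same representation.

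The root costs $O(N)$ per day, so it remains to sum $s$ over the other nodes. Consider a maximal run of days on which an active node neither gives nor receives. Over the run, $\ln c$ grows by at most $\ln48$. By (5), the sum of $s$ over the run is $O(1/a+2^h\cdot\text{length})$. On any other day $s\le1/a$. The number of runs and of other days is at most a constant times the number of moves. The total is $O(TND^2+T\sum_h2^{D-h}2^h)=O(TND^2)$. ∎

### Slow bands

There are infinitely many slow cells, so almost all of them must be *asleep*, meaning that they are updated only at the ends of long blocks. For a slow band $k$ put
$$\bar N=\max\{N,k\},\qquad K=\bar N^{10}.$$
Let $L$ and $L_0$ be the least powers of two that are at least $\bar N^{15}$ and $N^{15}$, respectively. *Blocks* are the aligned dyadic intervals of days of length at least $L_0$. Those of length $L_0$ are *base blocks*.

By increasing $C_0$, we can make $e^k$ exceed any prescribed power of $\bar N$ in every slow band. We use this finitely many times. A sleep starts at a positive multiple of $L$. Its length is the largest multiple of $L$ not exceeding $Ke^k$.

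**Lemma 6** *Suppose a cell falls asleep with a covering vector $u$ and money at least $8Kc|u|$. Then after every $L$ days of the sleep it has a covering vector $u'$ and money at least $c|u'|$. All sleeping cells together have amortized cost $O(N)$.*

**Proof** Within a block we treat paths with zero, one and several switches separately. Switches in the night after the last day are included. Let $X(I)$ be the diagonal matrix of price ratios over a block $I$.

*Several switches.* We use a form of partition tree weighting [13] to define a fund with return $U(I)$. On a base block it runs Fixed Share with $e^\theta=1/(nL_0)$ from uniform weights. That is, it mixes all paths, giving a path with $m$ switches weight at least $(nL_0)^{-m}/(eN)$. On a larger block it puts half its money into uniform buy-and-hold. The other half goes through the funds of the two halves of $I$ in turn.

Let $|I|=L=2^\nu L_0$, and consider a path with at most $m$ switches and return $S$. Split non-base blocks recursively as long as they contain a switch in their interior. This makes at most $m\nu$ splits and at most $m\nu+1$ pieces. Hence
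$$U(I)\ge S\,2^{-m\nu}(eN)^{-m\nu-1}(nL_0)^{-m}\ge Sr^{m+1},\qquad r=\frac{(6N)^{-\nu}}{NL_0}.$$
Since $\nu=0$ for $k\le N$, we have $\ln(1/r)=O(\ln N+\ln^2k)$. For large $C_0$ it follows that
$$NKe^{-k}r^{-3}\le1.\tag{6}$$

*One switch.* Let $P_\tau(j,i)$ be the return over $I$ of the path that switches from $i$ to $j\ne i$ in night $\tau$. Below we construct a nonnegative matrix $E(I)$ with $E(j,i)\ge P_\tau(j,i)$ for all $\tau$.

*The update.* Divide the cell into $K$ equal subintervals. Give each a copy $v$ of $u$ and an equal share of the money. For the subinterval $[\theta_-,\theta_+]$ put $\sigma=e^{\theta_+}$, and after each block set
$$v'=Z(\theta_-)^{-L}\big(Xv+\sigma Ev+\sigma^2r^{-3}U|v|\mathbf 1\big).$$
By (6), $\sigma\le r$, so $\sigma^mS\le\sigma^2r^{-3}U$ for $m\ge2$. Since $G^\theta$ is a maximum over paths, $v'$ covers the subinterval. The sum of the $K$ vectors covers the cell.

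To finance $v'$, spend the subinterval's money on $\omega$ units of the following package:

- the holdings $v$, left untouched;
- the amount $\sigma v(i)$ in each of the $nL$ one-switch paths starting from each asset $i$;
- the amount $N\sigma^2r^{-3}|v|$ in the fund $U$.

One unit costs at most $|v|Z(\theta_+)^L(1+N\sigma^2r^{-3})$. It pays $Z(\theta_-)^L|v'|$, provided the one-switch paths can be credited with $\sigma|Ev|$. Over the whole sleep, the logarithm of the funding ratio therefore falls by at most
$$Ke^k\big(ne^{-k}\delta/K+Ne^{-2k}r^{-3}\big)\le2 .$$
As $e^2<8$, the ratio stays above $c$.

*The matrix $E$.* At the start of a base block, let $y$ be the sum over all sleeping subintervals of $\omega\sigma v$, multiplied by the price ratios since each one's current block began. If none is asleep, take $y=\mathbf 1$. The paths that switch to $j$ in night $\tau$ of the base block are together worth
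$$\pi_{\tau j}=\sum_{i\ne j}y(i)P_\tau(j,i)$$
at its end. For each $j$, select the $2N$ nights with the largest $\pi_{\tau j}$, and let $\pi_j^*$ be the smallest selected value. Set $E(j,j)=0$ and
$$E(j,i)=\max\Big\{\pi^*_j/y(i),\ \max_{\tau\text{ selected}}P_\tau(j,i)\Big\}\qquad(i\ne j).$$
This dominates the unselected nights too, since for them $y(i)P_\tau(j,i)\le\pi_{\tau j}\le\pi_j^*$.

As $i$ varies, the inner maxima use at most $n$ nights. At least $N$ selected nights are unused, and each is worth at least $\pi_j^*$. Therefore
$$\sum_iE(j,i)y(i)\le\sum_\tau\pi_{\tau j}.$$
So we can credit each subinterval with $E$ times its contribution to $y$. It holds the credited assets until its own block ends. For a block with halves $I_1,I_2$, define
$$E(I)=X(I_2)E(I_1)+E(I_2)X(I_1).$$
This matrix dominates all one-switch returns, and the credits per unit add up to $\sigma E(I)v$, as required.

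*Cost.* For a base block, all $\pi_{\tau j}$ are computed in $O(NL_0)$ operations from prefix products. Linear-time selection then gives $E$ in $O(NL_0+N^3)=O(NL_0)$ operations. Each larger block costs $O(N^2)$.

During a base block, the combined holdings consist of one buy-and-hold vector, the one-switch paths determined by $y$, and one Fixed Share account. Each is updated in $O(N)$ operations per day. At block boundaries we adjust these aggregates by linearity. The fund $U$ needs only the total amount invested in each current block, and costs $O(N)$ per block. A subinterval costs $O(N^2)$ when its block starts or ends. Band $k$ thus contributes amortized cost $O(N\cdot KN^2/L)=O(\bar N^{-2})$, and the sum over $k$ is bounded. ∎

Every sleep uses up a factor $O(K)$ of funding. We recover it by rebalancing between cells that are awake.

Number the slow cells $i=1,2,\dots$ in decreasing order of $\theta$. Put $\mu_i=1/(i(i+1))$ and $\kappa_i^0=\mu_i^2/(64K)$. An awake cell runs its learner and has a multiplier $\kappa_i\ge\kappa_i^0$. Define
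$$g_i=\kappa_i|u_i|,\qquad\lambda_i=g_i/M_i .$$
We will maintain $\sum_i\lambda_i\le1$. By Lemma 4, a learner's step never increases $\lambda_i$.

To *rebalance* two cells is to split their joint money in proportion to $\sqrt{g_i}$. These are the weights of the aggregating algorithm at learning rate $1/2$ (see [15]). Let $\lambda'$ and $\lambda$ denote the values before and after. Afterwards $g/\lambda^2$ is the same for both cells, so conservation of money reads $\sum\lambda=\sum\lambda^2/\lambda'$. Equivalently,
$$\sum\lambda'-\sum\lambda=\sum(\lambda-\lambda')^2/\lambda'\ge0.\tag{7}$$

Put $\eta=\delta^2/(1000N)$ and $\varepsilon=\eta^2/64$. A *duel* involves two awake cells $A$ and $B$, where the index of $B$ exceeds that of $A$ by at least $3$. It starts with a rebalancing, which gives values $\lambda^0$. Each night we compute the values $\lambda$ that a new rebalancing would give. The duel ends as soon as
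$$\lambda_A^0+\lambda_B^0-\lambda_A-\lambda_B\ge\varepsilon\min\{\lambda_A,\lambda_B\}.$$
We then rebalance. The cell with the smaller $\lambda$ is the *loser*, and its multiplier is multiplied by $1+\varepsilon$. A duel therefore never increases $\lambda_A+\lambda_B$.

The next lemma shows that no market can keep two different rates level without giving up savings.

**Lemma 7** *A duel lasts at most $e^{k+1}$ days, where $k$ is the band of either participant.*

**Proof** Let $\rho=e^{\theta_-}$ for cell $A$, and let $m=\lfloor\delta/(60N\rho)\rfloor$. Since $A$ is slow, $\rho$ is smaller than any prescribed negative power of $N$, and $m\ge\delta/(120N\rho)$. Suppose the duel has not ended after $3m$ days. We derive a contradiction, which suffices because $3m\le1/\rho\le e^{k+1}$. Below, "clean" refers to $A$.

*Consequences of not ending.* Let $\lambda'\le\lambda^0$ be the current values. By (7), each cell has $(\lambda-\lambda')^2/\lambda'\le\varepsilon\lambda$ and $\lambda^0-\lambda'\le\varepsilon\lambda$. Thus both $|\ln(\lambda/\lambda')|$ and $\ln(\lambda^0/\lambda')$ are at most $\sqrt\varepsilon$. Since $g_A/g_B=(\lambda_A/\lambda_B)^2$, the quantity $\ln(|u^B|/|u^A|)$ stays within $8\sqrt\varepsilon=\eta$ of its initial value.

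Each day that is not clean lowers $\ln\lambda'_A$ by at least $a/4\ge\rho/8$. There are therefore at most $8\eta/\rho\le m/2$ such days.

The separation of the cells gives $\sigma^B\le e^{-\delta}\sigma^A$ in every step. It also gives
$$\delta\rho\le d_t\le2N\rho,\qquad\text{where }d_t=\ln(\zeta^A/\zeta^B)\text{ on day }t .$$
Let $u_t$ denote the vectors after day $t$ of the duel, and define
$$z_t(j)=e^{-(d_1+\dots+d_t)}\,\frac{u_t^B(j)}{u_t^A(j)},\qquad Y_t=\max_jz_t(j).$$
Let $R_t$ be the average of $z_t$ with weights $u_t^A/|u_t^A|$. Then $|\ln(R_t/R_0)+d_1+\dots+d_t|\le\eta$. For $t,t'\le3m$ this yields
$$|\ln(R_{t'}/R_t)|\le6mN\rho+2\eta\le\delta/8,\tag{8}$$
$$\ln(R_{t'}/R_t)\le2\eta-m\delta\rho<-2N\rho\qquad\text{if }t'\ge t+m.\tag{9}$$

*One asset separates from the others.* The definition of a step gives
$$z_t(j)\le\max\Big\{z_{t-1}(j)\frac{V^A(j)}{[V^A]_{\sigma^A}(j)},\ e^{-\delta}Y_{t-1}\Big\}.\tag{10}$$
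So $Y_t$ never increases. Also $z_t(j)\ge z_{t-1}(j)$ unless the operation $[\cdot]_{\sigma^A}$ raises coordinate $j$.

After one step, every weight of $A$ is at least $\rho/N$. Hence $Y_1\le(N/\rho)R_1$, while $Y_t\ge R_t\ge R_1/2$. The number of days $t\ge2$ with $Y_t\le e^{-\delta/2}Y_{t-1}$ is thus at most $(2/\delta)\ln(2N/\rho)<m/2-1$.

We can therefore choose a clean day $t\in[2,m]$ with $Y_t>e^{-\delta/2}Y_{t-1}$. Let $j^*$ be its leader and put $Y=Y_t$. For $j\ne j^*$ the fraction in (10) is at most $1/2$, so
$$z_t(j)\le e^{-\delta/2}Y\quad(j\ne j^*),\qquad z_t(j^*)=Y .$$
By (10), the inequalities for $j\ne j^*$ hold on all later days as well. After any clean day, the leader has weight $1/(1+n\sigma^A)\ge e^{-2N\rho}$. In particular $e^{-2N\rho}Y\le R_t\le Y$.

*The contradiction.* If $A$ raised coordinate $j^*$ on a later day $t'$, its weight would be at most $\sigma^A\le2\rho$. Then
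$$R_{t'}\le(e^{-\delta/2}+2\rho)Y<e^{-\delta/8}R_t,$$
contrary to (8). So $j^*$ is never raised, and $z(j^*)$ remains equal to $Y$.

Now take a clean day $t'\in(2m,3m]$. Every coordinate except the leader is raised on that day, so the leader is $j^*$. Hence $R_{t'}\ge e^{-2N\rho}Y\ge e^{-2N\rho}R_t$, contrary to (9). ∎

**Lemma 8** *With initial capital $1$ and amortized cost $O(N)$, one can ensure that every morning, for every $\theta$ in every slow band $k$, the total money is at least $\|G^\theta\|/\big(F(\theta)(Nk)^{O(1)}\big)$.*

**Proof** The capital starts in a common account with vector $u^0=(2/N)\mathbf 1$. This account takes a $(1/(Nt^2),1)$-step on day $t$. Its funding ratio stays above $1/8$, because $\prod_t(1+t^{-2})<4$. Cell $i$ owns the fraction $\mu_i$ of this account and is assigned $\lambda_i=\mu_i$.

Since $e^{-k}\le1/(NL^2)$, the vector $u^0$ covers the cell through the end of day $L$. The cell then withdraws its share and falls asleep. Lemma 6 applies with $c=\kappa_i^0/\lambda_i$. From then on we use the following rules.

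- A sleeping cell keeps its value $\lambda_i$. On waking, it resumes its learner with $\kappa_i=\kappa_i^0$. By Lemma 6 this does not increase $\lambda_i$.
- A cell with $\kappa_i\ge16K\kappa_i^0$ stops duelling. At the next multiple of $L$ it falls asleep with the vector $2u_i$, again with $c=\kappa^0_i/\lambda_i$.
- The other awake cells that are not in a duel are paired whenever their indices differ by at least $3$. At most three remain unpaired.

These rules preserve $\sum_i\lambda_i\le1$. So $M_i\ge\kappa_i^0|u_i|$ before a cell's first sleep, while it is awake, and at the ends of its sleeping blocks. Since $i=O(Nk)$, inequality (4) gives the claim at those times.

If a cell is in the middle of a sleeping block, extend the market by days with $\mathbf x=\mathbf 1$ until the block ends. The total money does not increase and $F(\theta)$ does not change. Meanwhile $\|G^\theta\|$ falls by a factor of at most $Z(\theta)^L\le e$. The claim therefore holds in the middle of the block too.

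For the cost, charge each finished duel to its loser, and each unfinished duel to either participant. Between two sleeps a cell loses $O(\varepsilon^{-1}\ln K)=O(N^6\ln\bar N)$ duels. It then waits at most $L\le e^k$ days. By Lemma 7 it is charged $O(e^kN^6\ln\bar N)$ days for this awake period. The period was preceded by a completed sleep of at least $Ke^k/2$ days.

Each cell is thus charged $O(T\bar N^{-3})$ days in total. A band has $O(N)$ cells, so the sum over all slow cells is $O(T)$. Each charged day costs $O(N)$, as does each day of an unpaired cell or of the common account. Lemma 6 accounts for the rest. ∎

We can now prove the main result.

**Theorem 9** *There is a deterministic portfolio algorithm, depending only on $N$, with amortized cost $O(N\ln^3N)$ and the following guarantee. For every $T\ge2$, every market and every regime $q$ with $l$ switches,*
$$\ln W_T\ \ge\ \ln S(q)-\ln\mathcal M(T,l)-O\big(\ln(l+1)+\ln\ln(3T)+\ln N\big).$$

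**Proof** Sort the assets daily. Apply Lemma 5 to each of the $O(\ln N)$ fast bands, and Lemma 8 to the slow bands. The cost is as stated, and the initial capital is $N^{O(1)}$. For any $\theta\le0$, with $\alpha=\alpha(\theta)$, these lemmas together with (2) and Lemma 4 give
$$\ln\frac{S(q)}{W_T}\le l\ln n+l\ln\frac1\alpha+(T-l)\ln\frac1{1-\alpha}+O\Big(\ln\big(N(1+|\theta|)(1+\alpha T)\big)\Big).$$
Each choice below has $1/T\le\alpha\le n/N$, so $|\theta|\le\ln(NT)$.

If $l=0$, take $\alpha=1/T$. The first three terms sum to $O(1)$.

If $1\le l\le nT/N$, take $\alpha=l/T$. The standard entropy estimate for binomial coefficients [3] gives
$$\alpha^{-l}(1-\alpha)^{-(T-l)}\le\sqrt{8l}\binom Tl\le\sqrt{8l}\,(l+1)\binom{T-1}l .$$

If $l>nT/N$, take $\theta=0$. The first three terms sum to $T\ln N$. The number of switches in a uniformly random regime is binomial with mode $\lfloor nT/N\rfloor\le l$. Hence $\mathcal M(T,l)\ge N^T/T$, and here $T<2l$. ∎

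By Lemma 1, neither $\ln(l+1)$ nor $\ln\ln T$ can be replaced by a term of smaller order, whatever the running time. Dividing the initial wealth equally between the algorithms of Theorems 2 and 9 gives both guarantees at an extra regret of $\ln2$. The combined algorithm also improves (1) for every $N$, every $l$ and every $T>4$.

## 5 Transaction costs

Suppose that each sale and each purchase costs a fraction $\mathsf c$ of the amount traded, as in [11]; see also [2]. In the algorithm of Section 3, multiply the proceeds of every switch by $(1-\mathsf c)^2$. Its wealth is then the same mixture of the regimes' wealths, now net of fees. Theorem 2 therefore holds unchanged.

We make no such claim for Theorem 9, whose accounts exchange money in ways that would incur additional fees.

## 6 Conclusions

Constant amortized time per asset suffices to improve Singer's bound. Regret within a logarithmic term of the minimax value can be achieved at a daily cost that does not depend on the horizon. Both results also apply to tracking experts under logarithmic loss, by taking $x_t(i)$ to be the probability that expert $i$ gave to the outcome. The Fixed Share analysis of [4] and the coding methods of [12, 14] belong to that setting.

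The running times are amortized and assume exact real arithmetic. The constants in Theorem 9 are far too large for practical use, whereas the algorithm of Theorem 2 is easy to implement. We do not know whether the factor $\ln^3N$ in the cost, or the term $\ln N$ in the excess regret, can be removed from Theorem 9.
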